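# Stretched-exponential decay of a single site in the Lévy Rosenzweig–Porter model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an individual site of the Lévy Rosenzweig–Porter ensemble has a decay rate. We work in the non-ergodic extended phase $1<\gamma<\mu<2$, with a bounded, almost everywhere continuous density of diagonal entries. As $N\to\infty$, the return probability of one site in one sample converges in law to a random function $P(\tau)$, where $\tau$ is time in units of the inverse miniband width. Almost surely, $P$ does not decay exponentially. Its upper envelope is $\exp[-(2^{1-\mu/2}+o(1))\tau^{\mu/2}]$ in probability, with a non-random constant. The average of $P$ is nevertheless an exact mixture of exponentials, and equals $\exp[-(1+o(1))\tau^{\mu/2}]$. We find the decay constants of all positive moments of the envelope. They match those of Lévy-distributed decay rates exactly when the order of the moment is at least $1/2$.

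## 1 Introduction

Strongly disordered interacting systems relax slowly, and random matrices with strong diagonal disorder are a standard way to model this. In the non-ergodic extended phase of the Gaussian Rosenzweig–Porter (RP) model [2], a site empties exponentially at the golden-rule rate [3]. Disordered spin chains show power-law distributed matrix elements and stretched-exponential relaxation [4]. This motivates the Lévy-RP model [5, 6], whose hopping amplitudes have tail index $\mu<2$.

Safonova, Lunkin and Feigel'man [1] studied the level correlations of this model. Their inverse effective miniband width is an average of local decay times $1/(r\Gamma_0)$, where $\Gamma_0$ is the typical width and $r$ is a one-sided stable variable of index $\mu/2$. This suggests that each site empties as $e^{-r\Gamma_0t}$, with its own $r$, and that stretched exponentials arise only through averaging. We ask whether that is what happens to a given site in a given sample.

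The earlier work known to us concerns averages. The closest is by Lunkin and Tikhonov [7], who derived the Laplace transform of the mean return probability by the cavity method. They obtained the behaviour $\exp[-C(\mu)(\Gamma_0t)^{\mu/2}]$ from the picture above, which they describe as naive, and from a numerical inversion that indicated $C(\mu)\ne1$. Other approximate treatments are [5, 8, 9], and transport with heavy-tailed hopping is studied in [10]. Rigorous work on Lévy matrices, such as [12–14], addresses the density of states, local statistics and the mobility edge.

We take $N\to\infty$ at fixed $\tau=\Gamma_0t$, and then $\tau\to\infty$. The picture of random rates turns out to give the correct leading logarithm for the average, so that $C(\mu)=1$. It fails for almost every individual site. The reason is that a typical site is weakly coupled to many distant sites. At each long time, some of these have anomalously small widths and are still returning amplitude to it.

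The cavity recursion we use originates in [11, 12]. Rare narrow resonances are a known source of long-time tails in averages [15], and the importance of distant resonances on trees was shown in [16]. Our upper bound uses an almost analytic extension in the sense of Dyn'kin [17], which we construct by modifying the cavity recursion itself.

Section 2 defines the model, and Sec. 3 describes its scaling limit. The decay laws are stated and proved in Sec. 4 and discussed in Sec. 5. Appendices A–C contain the remaining proofs.

## 2 Definitions

### 2.1 The matrix ensemble

Fix $1<\gamma<\mu<2$ and $\sigma>0$, and put
$$\alpha=\mu/2\in(\tfrac12,1),\qquad \kappa=1/\alpha-1\in(0,1).$$
The letter $r$ denotes a positive random variable with $\mathbb E e^{-\lambda r}=e^{-\lambda^\alpha}$. It has all negative moments, and positive moments of order less than $\alpha$.

Let $H=H_D+H_L$ be an $N\times N$ Hermitian matrix with independent entries up to symmetry. The entries $\zeta_j$ of the diagonal matrix $H_D$ have a bounded, almost everywhere continuous density $p$. For $j<k$,
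$$[H_L]_{jk}=\sigma N^{-\gamma/\mu}\sqrt{r_{jk}}\;e^{i\theta_{jk}},$$
where the $r_{jk}$ are copies of $r$ and the phases are independent and uniform. As in [1, App. B], the diagonal of $H_L$ is dropped. Random signs can replace the phases without any change in the proofs.

The typical width at energy $E$ is that of [1, Eq. (22)]:
$$\Big(\frac{\Gamma_0(E)}2\Big)^{\mu-1}=\frac{\sigma^\mu N^{1-\gamma}p(E)}{c_0},\qquad \frac1{c_0}=\mathbb E r^{1-\alpha}\int_0^\pi\sin^{\mu-2}\theta\,d\theta. \tag{1}$$
When $p(E)>0$, it satisfies $1/N\ll\Gamma_0\ll1$.

### 2.2 Return probability

Our object is the random function
$$P_N(\tau)=\big|\langle1|e^{-iH\tau/\Gamma_0(\zeta_1)}|1\rangle\big|^2 .$$
A spectral measure $\mathfrak m$ has amplitude $A(t)=\int e^{-iEt}\mathfrak m(dE)$ and Green function
$$G(z)=\int\frac{\mathfrak m(dE)}{E-z}=i\int_0^\infty e^{izt}A(t)\,dt,\qquad \operatorname{Im}z>0. \tag{2}$$
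Let $\mathcal G$ be the set of such functions with $0<\mathfrak m(\mathbb R)\le1$, under locally uniform convergence. We write $\|\cdot\|_s$ for the $L^s$ norm of a random variable, and $[f]_k$ for the $k$-th Taylor coefficient of $f$ at $0$.

## 3 Cavity equation and scaling limit

### 3.1 The recursion

In this section energies are measured in units of $\Gamma_0/2$. Call a measure $\mathsf M$ on $\mathcal G$ *admissible* if $(\operatorname{Im}G(i))^\alpha\mathsf M$ is finite. Convergence of admissible measures means weak convergence of these finite measures.

Let $\Pi(d\xi)=\alpha\xi^{-1-\alpha}d\xi/\Gamma(1-\alpha)$. The points of a Poisson process of intensity $a\Pi$ add up to $a^{1/\alpha}r$. Given $\mathsf M$, take a Poisson process $(\xi_j,G_j)$ of intensity $c_0\Pi\otimes\mathsf M$, and set
$$\Sigma(z)=\sum_j\xi_j\big(G_j(z)-\operatorname{Re}G_j(i)\big),\qquad G(z)=\frac1{x-z-\Sigma(z)}. \tag{3}$$
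The series converges, because $|G_j(z)-\operatorname{Re}G_j(i)|\le C(z)\operatorname{Im}G_j(i)$ by the Schwarz–Pick lemma.

Let $\Phi\mathsf M$ be the distribution of $G$ when $x$ is distributed according to Lebesgue measure. The map $\Phi$ commutes with real translations of $z$. Dominated convergence gives $\operatorname{Im}\Sigma(i\eta)/\eta\to0$ as $\eta\to\infty$, so the new spectral measures have mass one.

### 3.2 Coordinates at a base point

Fix $z_0$ with $\eta=\operatorname{Im}z_0>0$. Put $a=c_0\int(\operatorname{Im}G(z_0))^\alpha d\mathsf M$. We call the probability measure $c_0a^{-1}(\operatorname{Im}G(z_0))^\alpha\mathsf M$ the *neighbour law* of $\mathsf M$.

By the scaling of $\Pi$, the points $y_j=\xi_j\operatorname{Im}G_j(z_0)$ form a Poisson process of intensity $a\Pi$. List them in decreasing order. The $G_j$ are then i.i.d. with the neighbour law, and independent of $(y_j)$. Write
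$$y=\sum_jy_j,\qquad Y=\eta+y,\qquad q_j=y_j/Y,\qquad \bar q_j=y_j/y .$$
Substitute $x=\operatorname{Re}(z_0+\Sigma(z_0))+Y\cot\theta$ with $0<\theta<\pi$. Then $G(z_0)=e^{i\theta}\sin\theta/Y$, and
$$\operatorname{Im}G(z_0)\,|dx|=d\theta,\qquad(\operatorname{Im}G(z_0))^\alpha|dx|=Y^{1-\alpha}\sin^{\mu-2}\theta\,d\theta. \tag{4}$$
This describes two probability laws attached to $\Phi\mathsf M$.

- Under the *site law* $\pi^{-1}\operatorname{Im}G(z_0)\,\Phi\mathsf M$, the angle $\theta$ is uniform and $(y_j)$ is Poisson.
- Under the neighbour law, $\theta$ has density proportional to $\sin^{\mu-2}\theta$, and the law of $(y_j)$ is reweighted by $Y^{1-\alpha}$.

In both cases $\theta$, $(y_j)$ and $(G_j)$ are independent. The value of $a$ for $\Phi\mathsf M$ is
$$a'=\mathbb E(\eta+a^{1/\alpha}r)^{1-\alpha}\big/\,\mathbb E r^{1-\alpha}. \tag{5}$$
This map contracts $\log a$ by the factor $\kappa$. Its fixed point $a_*(\eta)$ tends to $1$ as $\eta\to0$. The fixed-point equation is [1, Eq. (21)] at imaginary frequency.

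Normalize each Green function by $f(\omega)=(G(z_0+\omega)-G(z_0))/\operatorname{Im}G(z_0)$. Then (3) becomes
$$f=\frac{e^{2i\theta}w}{1-\beta w},\qquad w=\frac\omega Y+\sum_jq_jf_j,\qquad\beta=e^{i\theta}\sin\theta. \tag{6}$$

### 3.3 The limit

Suppose that $\mathsf M$ is translation invariant and its spectral measures have mass one. Then $\int\operatorname{Im}G(z_0+E)\,dE=\pi$, and Fubini's theorem gives, for $F\ge0$,
$$\mathbb E_{\rm site}\int F\big(G(\cdot+E)\big)\,dE=\int F\,d\mathsf M. \tag{7}$$
In particular, the site law of $|A(\cdot)|$ does not depend on $z_0$.

**Theorem 1.** *The map $\Phi$ has a unique admissible fixed point $\mathsf M_*$. It is translation invariant and attracts every admissible measure. For the ensemble of Sec. 2.1, $P_N$ converges in law, locally uniformly in $\tau$, to*
$$P(\tau)=|A(\tau/2)|^2,$$
*where $A$ has the site law of $\mathsf M_*$.*

The proof is in Appendices A and B.

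We will need to control the linear part of (6). For a random variable $g$, put $Kg=e^{2i\theta}\chi\sum_j\bar q_jg_j$. Here the $g_j$ are independent copies of $g$, the angle has its neighbour law, and $\chi$ is a function of $(y_j)$.

**Lemma 2.** *Let $1<s<\infty$, and suppose that $\mathbb E\sum_j\bar q_j^2\le\lambda<1$. If $\|\chi-1\|_s$ is small enough in terms of $s$ and $\lambda$, then $K$ has norm at most $2$ on $L^s$, and a product of two such operators has norm at most $1-c(s,\lambda)<1$.*

*Proof.* First let $\chi=1$. Then $K$ has norm at most one on $L^1$ and on $L^\infty$. By independence,
$$\|Kg\|_2^2\le\lambda\|g\|_2^2+(1-\lambda)|\mathbb Eg|^2,\qquad|\mathbb EKg|=|\mathbb Ee^{2i\theta}|\,|\mathbb Eg| .$$
A product of two operators therefore has squared $L^2$ norm at most $\lambda+(1-\lambda)|\mathbb Ee^{2i\theta}|^2<1$. Riesz–Thorin interpolation gives the claim on $L^s$. By conditioning on $(y_j)$, a general $\chi$ changes $K$ by at most $\|\chi-1\|_s$ in norm. ∎

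We apply the lemma when $a\to1$ and $Y-y\to0$. The reweighting factor then converges in $L^1$ to $r^{1-\alpha}/\mathbb Er^{1-\alpha}$, so one value $\lambda<1$ works throughout.

## 4 Return probability: results and asymptotics

Since $P$ may oscillate, we use its envelope $P^*(\tau)=\sup_{\tau'\ge\tau}P(\tau')$.

**Theorem 3.** *Let $1<\mu<2$, and let $P$ be the limit in Theorem 1. The following hold as $\tau\to\infty$.*

*(a) Typical site. We have $\tau^{-\mu/2}\log P^*(\tau)\to-2^{1-\mu/2}$ in probability, and almost surely*
$$\limsup_{\tau\to\infty}\tau^{-\mu/2}\log P(\tau)=-2^{1-\mu/2}.$$

*(b) Moments. For $\nu>0$,*
$$-\tau^{-\mu/2}\log\mathbb E\,P^*(\tau)^\nu\longrightarrow\begin{cases}2^{1-\mu/2}\,\nu,&\nu\le1/2,\\ \nu^{\mu/2},&\nu\ge1/2.\end{cases}$$

*(c) Average. The function $\mathbb EP$ is completely monotone, and $\tau^{-\mu/2}\log\mathbb EP(\tau)\to-1$.*

For comparison, $P=e^{-r\tau}$ would give $\nu^{\mu/2}$ in (b) for every $\nu$.

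### 4.1 Upper bound

We prove that, for every $s\ge1$,
$$\mathbb E\sup_{t'\ge t}|A(t')|^s\le\exp\big[-(1-o(1))(st)^\alpha\big]. \tag{8}$$
Start (3) from the constant $\Sigma=ir$ and iterate it $d$ times. By Theorem 1 and dyadic summation, it suffices to bound the supremum over $[t,2t]$, uniformly in $d$.

**Extension below the real axis.** Put $\delta=1/t$. For $\eta=\operatorname{Im}z\ge-t^{\alpha-1}$, replace the second equation of (3), at every step, by
$$G=\frac1{x-\operatorname{Re}(z+\Sigma)-iY},\qquad Y=\max(\eta+\operatorname{Im}\Sigma,\ \delta). \tag{9}$$
Nothing changes for $\eta\ge\delta$. Translation invariance and the positivity of $\operatorname{Im}G$ are preserved. Inductively, $|\nabla G|\le L_d\operatorname{Im}G$ with deterministic constants satisfying $L_{d+1}\le t+(1+t)L_d$. Hence the series for $\Sigma$ converges locally uniformly, is locally Lipschitz, and can be differentiated term by term.

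Fix $z$ in the strip $-t^{\alpha-1}\le\eta\le2\delta$. The description of the two laws in Sec. 3.2 holds at the base point $z$, with the new $Y$. Since $a_0=1$ and $|a_{d+1}-a_d^\kappa|=o(1)$, we have $\sup_d|a_d-1|=o(1)$.

Call the event $y<\delta-\eta$ a *trap*, and let $Q(\eta)$ be the supremum of its probability over $d$ and over the two laws. Chernoff's bound gives, for all $\lambda>0$,
$$Q(\eta)\le C\exp\big[\lambda(\delta-\eta)-(1-o(1))\lambda^\alpha\big]. \tag{10}$$
The same bound shows that $y\le2t^{\alpha-1}$ has probability at most $Ce^{-ct^\alpha}$. So $Q\le Ce^{-ct^\alpha}$, and every moment of $1/Y$ is bounded.

Let $u=\partial G/\operatorname{Im}G$ and $v=\bar\partial G/\operatorname{Im}G$, evaluated at $z$. Outside a trap,
$$u=e^{2i\theta}\Big(\frac1Y+\sum_jq_ju_j\Big),\qquad v=e^{2i\theta}\sum_jq_jv_j .$$
In a trap, both are bounded in modulus by $t\big(1+\sum_j\bar q_j(|u_j|+|v_j|)\big)$.

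Apply Lemma 2 in $L^m$, for $1<m<\infty$, with $\chi=(y/Y)\mathbf 1\{\text{no trap}\}$. The trap terms have norm at most $tQ^{1/m}(1+\|u_j\|_m+\|v_j\|_m)$, and $tQ^{1/m}\to0$. Summing the geometric series over generations gives
$$\|u\|_m\le C_m,\qquad\|v\|_m\le C_m\,t\,Q(\eta)^{1/m}. \tag{11}$$
This holds under the neighbour law, uniformly in $d$ and $z$. One more step of the recursion gives it under the site law.

**Shifting the contour.** Let $X(\eta)=\int|\bar\partial G(E+i\eta)|\,dE$, which vanishes for $\eta>\delta$. By (7) and (11),
$$\mathbb EX(\eta)\le C_m\,t\,Q(\eta)^{1/m},\qquad\mathbb E\int(1+|u|+|v|)^m\operatorname{Im}G\,dE\le C_m. \tag{12}$$
Thus $\nabla G$ and $|G|^2\le t\operatorname{Im}G$ are almost surely integrable over the strip. Apply Stokes' formula to $e^{-izt'}G$, invert (2) on the upper edge, and integrate by parts on the lower edge. For almost every $\eta$ this gives
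$$2\pi|A(t')|\le2\int_\eta^{2\delta}e^{\eta't'}X(\eta')\,d\eta'+\frac{e^{\eta t'}}{t'}\int|\partial_EG(E+i\eta)|\,dE. \tag{13}$$
Stokes' formula for $G$ itself gives $\int\operatorname{Im}G(E+i\eta)\,dE\le\pi+2\int_\eta^{2\delta}X$.

Let $\eta_*$ be the lowest level in the strip with $\int_{\eta_*}^\delta X\le1$. Put
$$Z=\int_{-t^{\alpha-1}}^\delta e^{s\eta t}X(\eta)\,d\eta,\qquad V=\int_{\eta_*}^{2\delta}\!\!\int|\partial_EG|\,dE\,d\eta .$$
Above $\eta_*$ we have $\int\operatorname{Im}G\,dE\le\pi+2$. So Hölder's inequality and (12) bound every moment of $V$. The definition of $\eta_*$ also gives $e^{s\eta_*t}\le Z+e^{-st^\alpha}$.

Average (13) over $\eta\in[\eta_*,\eta_*+\delta]$ and use Jensen's inequality on the first term:
$$\sup_{t\le t'\le2t}|A(t')|^s\le CZ+Ce^{s\eta_*t}V^s .$$
Since $\eta_*t\le1$, Hölder's inequality bounds the mean of the last term by $C(\mathbb EZ+e^{-st^\alpha})^{1/m}$. Finally, (12) and (10) with $\lambda=mst$ give
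$$\mathbb EZ\le Ct\exp\big[-(1-o(1))(mst)^\alpha/m\big].$$
Letting $m\downarrow1$ proves (8). ∎

### 4.2 Rare sites

The lower bounds come from Taylor coefficients of high order $n$. By (2),
$$\operatorname{Im}G(z_0)\,\big|[f]_n\big|\le M_n:=\frac1{n!}\int_0^\infty t^n|A(t)|\,dt. \tag{14}$$
From now on we use $\mathsf M_*$, with base point $z_0=ie^{-n}$. Put $\ell_x=\alpha^{1/\alpha}x^{-\kappa}$. The lower tail of the stable law [18, Thm 4.12.9] and Laplace's method give
$$\log\mathbb P(r\le\ell_x)\sim-\kappa x,\qquad\frac1{n!}\int_0^\infty t^ne^{-s^{\alpha-1}t^\alpha}dt=e^{-\kappa n+o(n)}\ell_{ns}^{-n}. \tag{15}$$
Let $\rho=e^{\kappa/2}\ell_n$ and $|f|_\rho=\sum_{k=1}^n|[f]_k|\rho^k$. The following lemma is proved in Appendix C.

**Lemma 4.** *Under either law, $|f|_\rho+|w|_\rho\le3\sqrt\rho$ outside an event whose probability is smaller than any power of $1/n$. Under the neighbour law, $\mathbb E|f|_\rho^\alpha\to0$.*

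When computing an $n$-th coefficient, we may replace each input function by its Taylor polynomial of degree $n$. If $|f|_\rho$ is small, this polynomial is uniformly small on the disc $|\omega|\le\rho$.

We also use one fact from complex analysis. Let $\ell/\rho\in(0,1)$ be fixed, and let $B,U,W$ be analytic on the closed disc. Suppose that, uniformly there,
$$U=-\omega/\ell+o(1),\qquad W=1-i\omega/\ell+o(1),\qquad|B|=e^{-\lambda n+o(n)} .$$
Then
$$\big|[BU/W]_n\big|=e^{-\lambda n+o(n)}\ell^{-n}. \tag{16}$$
Indeed, by Rouché's theorem $W$ has a single zero, at $-i\ell(1+o(1))$. The residue of $U/W$ there has modulus $\ell(1+o(1))$. This pole gives (16), and the integral over $|\omega|=\rho$ is smaller by a factor $(\ell/\rho)^ne^{o(n)}$.

Fix $s\ge1$ and let $\ell=\ell_{ns}$. Define the event of a narrow resonance,
$$\mathcal A_s=\Big\{\sum_jy_j\big(1+|f_j|_\rho/\varepsilon\big)\le\ell,\quad y\ge(1-\varepsilon)\ell,\quad|\theta-\pi/2|\le\varepsilon\Big\}.$$
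For fixed $\varepsilon$, Lemma 4 shows that under the site law the first sum is distributed as $(1+o(1))r$. By (15), the first condition has probability $e^{-\kappa ns+o(n)}$, while $y<(1-\varepsilon)\ell$ is exponentially less likely. We can therefore let $\varepsilon\to0$ slowly and keep
$$\mathbb P(\mathcal A_s)=e^{-\kappa ns+o(n)}. \tag{17}$$
This also holds under the neighbour law, whose relative density on $\mathcal A_s$ is $e^{o(n)}$.

On $\mathcal A_s$, the truncated $w$ equals $\omega/\ell+o(1)$, and $\beta=i+o(1)$. So (6) and (16) give $|[f]_n|=e^{o(n)}\ell^{-n}$. Since $\operatorname{Im}G(z_0)\ge1$ on this event, (14) yields
$$\|M_n\|_s\ge e^{-\kappa n+o(n)}\ell_{ns}^{-n}. \tag{18}$$

### 4.3 Typical sites

We show that, for every $\varepsilon>0$,
$$\mathbb P\big(M_n<e^{-(\kappa+2\varepsilon)n}\ell_n^{-n}\big)\to0. \tag{19}$$
Unfold (6) into a tree. The root has the site law, and all other vertices have the neighbour law. The data $(\theta,(y_j))$ at different vertices are independent.

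Draw a path $v_0,v_1,\dots$ from the root, choosing child $j$ with probability $\bar q_j$. Under the site law, the chosen weight $\bar q$ has the Beta$(1-\alpha,\alpha)$ distribution [19]. By Hölder's inequality, $\mathbb E\log^2\bar q$ is then bounded under the neighbour law too. Also $\mathbb E\bar q\le1-c$.

Fix $\lambda>\kappa$. By Chebyshev's inequality there is a depth $d=O(n)$ at which the product $\bar q(v_d)$ of the weights along the path is $e^{-\lambda n+o(n)}$ in probability. Let $v_*$ be the $n$-th child of $v_d$. **Replace the subtree at $v_*$ by an independent one conditioned on $\mathcal A_1$.**

**The replacement hardly changes the law of the tree.** Given the data of generations $0,\dots,d$, the subtrees at generation $d+1$ are i.i.d. The density of the modified law is therefore
$$\frac1{\mathbb P(\mathcal A_1)}\sum_{|v|=d}\bar q(v)\,\mathbf 1\{\text{the $n$-th child of $v$ satisfies }\mathcal A_1\}.$$
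Choose $\kappa<\lambda'<\lambda$. The terms with $\bar q(v)>e^{-\lambda'n}$ have total mean $o(1)$. The remaining terms have conditional variance at most $e^{-\lambda'n}/\mathbb P(\mathcal A_1)$, which tends to zero by (17). So the density tends to $1$ in $L^1$.

**The replacement changes $[f]_n$ by a known amount.** Let $f_*$ and $g$ be the old and new functions at $v_*$. Let $q_*$ be the weight $y_j/Y$ of $v_*$, so that $q_*=n^{-1/\alpha+o(1)}$ in probability. At $v_d$, the function $w$ changes by $\Delta=q_*(g-f_*)$.

By (6), a change $\Delta'$ of $w$ at $v_k$ changes $f$ there by $b_k\Delta'/(1-e_k\Delta')$, where
$$b_k=\frac{e^{2i\theta_k}}{(1-\beta_kw_k)^2},\qquad e_k=\frac{\beta_k}{1-\beta_kw_k}.$$
Here $w_k$ refers to the original tree. Write $q_k$ for the weight $y_j/Y$ of $v_k$. Composing these maps, the change of $f$ at the root is $B\Delta/(1-D\Delta)$, with
$$B=b_0\prod_{k=1}^dq_kb_k,\qquad D=\sum_{k=0}^de_k\prod_{l=k+1}^dq_lb_l .$$

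The choice of $v_k$ does not depend on its own subtree, so Lemma 4 applies to each $w_k$ and to $f_*$. With probability tending to one, all their truncations are uniformly $o(1)$ on the disc. Moreover $\prod_kq_k/\bar q(v_d)\to1$, because $\eta=e^{-n}$. Consequently $|B|=e^{-\lambda n+o(n)}$ on the disc. Since $\mathbb E\bar q\le1-c$, the supremum of $|D|$ is tight, and so $q_*D\to0$.

Write $g=e^{2i\theta}w/(1-\beta w)$ with the data of the inserted vertex. The change at the root is then $q_*BU/W$, where
$$U=e^{2i\theta}w-(1-\beta w)f_*,\qquad W=1-\beta w-q_*DU .$$
These functions satisfy the hypotheses of (16). Hence $[f]_n$ changes by an amount of modulus $e^{-\lambda n+o(n)}\ell_n^{-n}$, in probability.

**Conclusion.** Make this replacement separately for $J$ distinct values of $\lambda$ in $(\kappa,\kappa+\varepsilon)$. With probability tending to one, the $J$ resulting values of $[f]_n$ differ pairwise by more than $2e^{-(\kappa+\varepsilon)n}\ell_n^{-n}$. At most one of them can then have modulus below half this distance. Each modified tree has the original law up to $o(1)$ in total variation, so
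$$J\;\mathbb P\big(|[f]_n|<e^{-(\kappa+\varepsilon)n}\ell_n^{-n}\big)\le1+o(1).$$
Here $J$ is arbitrary, and $1/\operatorname{Im}G(z_0)=Y/\sin^2\theta$ is tight. Thus (14) gives (19). ∎

### 4.4 Proof of Theorem 3

Let $c=s^{\alpha-1}$, and let $\phi\ge0$ be bounded with $\phi(t)\le e^{-(c-o(1))t^\alpha}$. The integral in (15) concentrates near $t_n=(n/c\alpha)^{1/\alpha}$. For fixed $\varepsilon$, the region $|t/t_n-1|>\varepsilon$ contributes to $\int t^n\phi\,dt/n!$ an amount exponentially smaller than (15).

Suppose that the full integral is at least $e^{-o(n)}$ times (15). Then $\phi(t)\ge e^{-ct^\alpha-o(n)}$ somewhere in the window $|t/t_n-1|\le\varepsilon$. Since $t_{n+1}/t_n\to1$ and $\varepsilon$ is arbitrary,
$$\sup_{t'\ge t}\phi(t')=e^{-(c+o(1))t^\alpha}. \tag{20}$$

*(a)* By (8) with $s=1$ and Borel–Cantelli, $|A(t)|\le e^{-(1-o(1))t^\alpha}$ almost surely. By (19), equation (20) holds in probability for $\phi=|A|$ and $c=1$. Substituting $P(\tau)=|A(\tau/2)|^2$ gives the first claim. An almost surely convergent subsequence gives the second.

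*(b)* For $s=2\nu\ge1$, take $\phi(t)=\|A(t)\|_s$. Minkowski's inequality and (18) give (20), which matches (8). For $\nu<1/2$, the upper bound follows from the case $\nu=1/2$ by Jensen's inequality. The lower bound follows from (a).

*(c)* Plancherel's formula, (7) and (4) give
$$\int_0^\infty e^{-\eta\tau}\,\mathbb EP(\tau)\,d\tau=\mathbb E\frac1{\eta+b(\eta)r},\qquad b=a_*^{1/\alpha}. \tag{21}$$
This is the formula derived in [7].

We use standard facts about complete Bernstein functions [20, Chs. 6–7]. These are the positive functions on $(0,\infty)$ that extend analytically to the upper half-plane with nonnegative imaginary part. The class is closed under pointwise limits, and their reciprocals are Stieltjes functions.

If $b$ belongs to this class, so does $\big(\mathbb E(\eta+br)^{1-\alpha}\big)^{1/\alpha}$, because its argument lies in $[0,\kappa\pi]$. Iterating (5) from $b=1$ shows that $a_*^{1/\alpha}$ is complete Bernstein. So the right side of (21) is a Stieltjes function vanishing at infinity, of the form $\int\varsigma(dx)/(\eta+x)$ with $\varsigma\ge0$. Hence $\mathbb EP(\tau)=\int e^{-x\tau}\varsigma(dx)$. In particular $\|A(t)\|_2$ is decreasing, and the supremum in (20) can be dropped when $s=2$. ∎

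## 5 Discussion and Conclusions

At $\eta=0$, equation (21) says that the mean time spent on the initial site is $\mathbb E[1/(r\Gamma_0)]$. In this sense the local decay times of [1] are exact. They also give the decay constants of all moments of order at least $1/2$, which are attained when the initial site is itself a narrow resonance.

They are not the long-time decay rates of individual sites. Section 4.3 shows why: a resonance that occurs with probability $Q$ can be found at a distance where its coupling to the initial site is $Q^{1+o(1)}$. The typical amplitude is therefore as large as the mean modulus of the amplitude, on a logarithmic scale. Equivalently,
$$\log P^*(\tau)\sim2\log\mathbb EP(\tau/2)\quad\text{in probability}.$$

For $\mu=1.4$, the numerical inversion of (21) in [7] was fitted by $\exp[-(0.77\,\tau)^{0.7}]$. By Theorem 3(c), the factor $0.77$ is a finite-time effect.

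Two restrictions remain. The limit $N\to\infty$ is taken first, so we do not describe the plateau of a finite matrix. Also, except for the average, our lower bounds concern the envelope and not each prescribed time.

## A The fixed point

Take $z_0=i$. The functions $f$ range over a compact set, and $\Sigma(i+\omega)=\sum_jy_j(i+f_j(\omega))$. By (4), $\Phi\mathsf M$ depends only on $a$ and on the neighbour law of $f$, and it does so continuously. By (5), $a\to a_*(1)$ along every orbit. So orbits are precompact. For each $d$, every limit point has the form $\Phi^d\mathsf M$, where $\mathsf M$ is another limit point and has $a=a_*(1)$.

Take two measures with this value of $a$. Run (6) for $d$ generations from each, with the same angles and weights. Let $\Delta_k(d)$ be the mean distance between the resulting $k$-th Taylor coefficients. These coefficients are bounded for each $k$, and $f=e^{2i\theta}w+\beta wf$. Hence
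$$\Delta_k(d+1)\le\big(1-\mathbb E[1/Y]\big)\Delta_k(d)+C_k\sum_{l<k}\Delta_l(d).$$
By induction on $k$, $\Delta_k(d)\to0$ uniformly in the two measures.

All limit points therefore have the same $a$ and the same law of $f$. Since each is the image of another, they all coincide. Their common value $\mathsf M_*$ is the unique fixed point. It is translation invariant because $\Phi$ commutes with translations. ∎

## B Convergence of the finite matrix

Fix a continuity point $E$ of $p$ with $p(E)>0$. Put $\Lambda=\Gamma_0(E)/2$ and $g_N=\sigma^\mu N^{1-\gamma}$, which tends to zero. For $n\le N+1$, let $R$ be the resolvent of an $n\times n$ matrix with the entry laws of $H$. Define
$$\mathsf M_n=\frac1{N\Lambda p(E)}\sum_{j\le n}\delta_{\Lambda R_{jj}(E+\Lambda\,\cdot)} .$$
Adding a site with diagonal entry $\zeta$ and column $h$ gives $G_{00}=1/(\zeta-z-\Sigma_N)$, where $\Sigma_N=\langle h,Rh\rangle$. Each $|h_j|^2$ is a Poisson sum. By (1), conditionally on $R$, the diagonal part of $\Sigma_N(E+\Lambda\,\cdot)/\Lambda$ is exactly the sum (3) for $\mathsf M_n$, up to a real constant.

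### B.1 Tightness

Let $a_n$ be the value of $a$ for $\mathsf M_n$ at $z_0=i$, and let $Y=1+\operatorname{Im}\Sigma_N(E+i\Lambda)/\Lambda$. For $1/2<s\le\alpha$, integrate over $\zeta$ and then apply Jensen's inequality to the phases of $h$:
$$\mathbb E\int(\operatorname{Im}G(i))^s\,d\mathsf M_{n+1}\le C\,\mathbb EY^{1-s}\le C+C(\mathbb Ea_n)^{(1-s)/\alpha}.$$
Taking $s=\alpha$ and inducting on $n$ gives $\mathbb Ea_n\le C$. The sets $\{\operatorname{Im}G(i)\ge\varepsilon\}$ are compact, so the bound with $s<\alpha$ shows that $\mathsf M_{N-1}$ is tight. By Harnack's inequality, $\operatorname{Im}\Sigma_N(E+\Lambda z')/\Lambda$ is also tight for each fixed $z'$.

### B.2 Off-diagonal terms

Take $n=N-1$ and $z=E+\Lambda z'$. Integration over one diagonal entry gives
$$\mathbb E\operatorname{Im}R_{jj}\le C,\qquad\mathbb E|R_{jj}|^\alpha\le C,\qquad\mathbb E|R_{jj}|\le C\log N .$$
The Ward identity $\sum_k|R_{jk}|^2=\operatorname{Im}R_{jj}/\operatorname{Im}z$ and exchangeability give
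$$\mathbb E|R_{jk}|^2\le C/(N\Lambda)\qquad(j\ne k). \tag{22}$$
This also holds for matrices of size $N+1$.

The diagonal part of $\Sigma_N$ is stochastically bounded by $r\,(g_NN^{-1}\sum_j|R_{jj}|^\alpha)^{1/\alpha}$. The event $\max_j|h_j|\le1$ has probability $1-O(g_N)$. On it, the off-diagonal part has second moment $O(g_N^2/N\Lambda)$. Thus $\Sigma_N\to0$ in probability. The same argument applies to $\sum_{j\ne k}\bar h_jR_{jk}h'_k$, where $h'$ is an independent column.

We need the stronger bound $o(\Lambda)$ on the off-diagonal part. Add two sites, with columns $h$ and $h'$. Their direct coupling has mean modulus $O(N^{-\gamma/\mu})$. The sum $\sum_j\bar h_jR_{jj}h'_j$ has mean modulus $O(N^{1-2\gamma/\mu}\log N)$. Both are $o(\Lambda)$, because $\gamma<\mu<2$.

Consider the $2\times2$ Schur complement. Let $b$ be the larger modulus of its off-diagonal entries. Let $T$ be the maximum of $b$ and the moduli of the imaginary parts of its diagonal entries. We know that $T\to0$ in probability.

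Restrict the two new diagonal entries so that the diagonal of the Schur complement has real parts in $[-T,T]$. Outside an event of probability $o(1)$, this restriction has conditional probability at least $cT^2$. Under it, the determinant has modulus at most $3T^2$, so an off-diagonal entry of the inverse has modulus at least $b/3T^2$. Comparison with (22) gives $b/T\to0$ in probability.

By Sec. B.1 the imaginary parts are $O(\Lambda)$, so $b=o(\Lambda)$. Hence $\sum_{j\ne k}\bar h_jR_{jk}h'_k=o(\Lambda)$ in probability.

The decoupling inequality [21] states that, for independent $h_j$, an independent copy $h'$, and any functions $F_{jk}$,
$$\mathbb P\Big(\Big|\sum_{j\ne k}F_{jk}(h_j,h_k)\Big|\ge x\Big)\le C\,\mathbb P\Big(C\Big|\sum_{j\ne k}F_{jk}(h_j,h'_k)\Big|\ge x\Big),$$
with an absolute constant $C$. So the off-diagonal part of $\Sigma_N$ is $o(\Lambda)$ in probability.

### B.3 Identification of the limit

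Let $\mathsf M_{N-1}$ converge in law, along a subsequence, to a random measure $\mathsf M$. By Sec. B.2, the rescaled and centred $\Sigma_N$ converges jointly to the sum (3) for $\mathsf M$. Integrate over $\zeta$ using the angle $\theta$ of (4). For each $\theta$ we have $\zeta\to E$ in probability. For bounded continuous $\Psi$ and $F$, bounded convergence gives
$$\mathbb E\big[\Psi(\mathsf M_{N-1})\operatorname{Im}G_{00}(E+\Lambda z_0)\,F(\Lambda G_{00}(E+\Lambda\,\cdot),\zeta)\big]\to p(E)\,\mathbb E\Big[\Psi(\mathsf M)\!\int\!\operatorname{Im}G(z_0)F(G,E)\,d\Phi\mathsf M\Big]. \tag{23}$$

Consider test functions that are Lipschitz in finitely many values of $G$ and vanish when $\operatorname{Im}G(i)$ is small. The identity $G_{jj}-R_{jj}=G_{j0}G_{0j}/G_{00}$ and the Ward identity give $\sum_j|G_{jj}-R_{jj}|\le1/\operatorname{Im}z$. So the integrals of a test function against $\mathsf M_N$ and $\mathsf M_{N-1}$ differ by $O(1/N\Lambda)$, deterministically.

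Let $F_1$ be a test function. Let $\Psi$ be a compactly supported Lipschitz function of finitely many such integrals, including that of $F_1$. In (23), take $F=F_1/\operatorname{Im}G(z_0)$, replace $\Psi(\mathsf M_{N-1})$ by $\Psi(\mathsf M_N)$, and average over the $N$ exchangeable sites. In the limit,
$$\mathbb E\Big[\Psi(\mathsf M)\int F_1\,d(\mathsf M-\Phi\mathsf M)\Big]=0 .$$
These integrals determine $\mathsf M$. Hence $\mathsf M=\Phi\mathsf M$ almost surely, and $\mathsf M=\mathsf M_*$ by Appendix A.

Finally, let $\mathcal F\ge0$ be a bounded continuous functional of the return probability. Regard the added site as site $1$, and put $\eta_N=N^{(1-\gamma)/(\mu-1)}$. Then
$$\mathbb E\mathcal F(P_N)=\int\frac{dE}\pi\,\mathbb E\big[\operatorname{Im}G_{00}(E+i\eta_N)\,\mathcal F(P_N)\big].$$
Apply (23) with $\Psi=1$ and $z_0=i\eta_N/\Lambda$, which does not depend on $N$. All spectral measures involved have mass one, so convergence of $G$ implies locally uniform convergence of $A$. Also $\Lambda/\Gamma_0(\zeta)\to1/2$. The integrand therefore tends to $p(E)\,\mathbb E\mathcal F(P)$ for almost every $E$ with $p(E)>0$. Fatou's lemma, applied to $\mathcal F$ and to $\sup\mathcal F-\mathcal F$, completes the proof of Theorem 1. ∎

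## C Proof of Lemma 4

The density of the neighbour law with respect to the site law is proportional to $(Y/\sin^2\theta)^{1-\alpha}$. This density and the inverse density are bounded in $L^{1+c}$ for some $c>0$. So an event has superpolynomially small probability under one law exactly when it does under the other.

**Low orders.** From $f=e^{2i\theta}w+\beta wf$ we get, with $\chi=y/Y$,
$$[f]_k=K[f]_k+\delta_{k1}e^{2i\theta}/Y+\beta\sum_{0<l<k}[w]_l[f]_{k-l}.$$
Each $[f]_k$ is a bounded random variable, since $\eta>0$. Iterate the identity twice and apply Lemma 2. Hölder's inequality and induction on $k$ then give $\|[f]_k\|_s\le C_{k,s}$ for all $s$, uniformly in large $n$. So for fixed $k_0$, the orders $k\le k_0$ contribute at most $\sqrt\rho/2$ to $|f|_\rho$, outside a superpolynomially small event.

**High orders.** By (8) and (15), for $k\le n$,
$$\mathbb EM_k\,\rho^k\le Ce^{-\kappa k/4}(k/n)^{\kappa k}.$$
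Therefore $\mathbb E\sum_{k_0<k\le n}M_k\rho^k\le C\rho^{k_0}$. Under the site law we also have $\mathbb E(\operatorname{Im}G(z_0))^{-1/4}\le C$. By (14) and Markov's inequality, the orders above $k_0$ contribute at most $\rho^{k_0/4}$, outside an event of probability $O(\rho^{k_0/16})$.

Since $k_0$ is arbitrary, $|f|_\rho\le\sqrt\rho$ with the claimed probability. Inverting (6) and using the submultiplicativity of $|\cdot|_\rho$ gives $|w|_\rho\le2\sqrt\rho$.

**The moment.** Under the site law, the Poisson sum $\sum_jy_jf_j=Yw-\omega$ now has norm tending to zero in probability. Subtract an independent copy. The result is a Poisson sum with independent random signs, so Lévy's maximal inequality gives $\max_jy_j|f_j|_\rho\to0$ in probability. The number of indices with $y_j|f_j|_\rho>1$ is Poisson with mean $a\,\mathbb E|f|_\rho^\alpha/\Gamma(1-\alpha)$, where the expectation is under the neighbour law. This mean must therefore tend to zero. ∎
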